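# Contrastive Learning with Lossless Negative Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

How many negatives does contrastive learning need if they are chosen as well as possible? We study this question for a well-specified softmax model whose candidates have fixed embeddings in $\mathbb R^d$. We score a sampler by the share of the Fisher information that InfoNCE retains, using the usual sampling correction. No sampler that ignores the positive retains all of it with a finite number $N$ of negatives. For samplers that may look at the positive, the best share that can be guaranteed over all such models is exactly $\min\{1,\frac{N(d+1)}{(N+1)d}\}$. Our main result concerns embeddings with a log-concave density. There, $O(\log^5 d)$ negatives retain all the information, so InfoNCE attains the Cramér–Rao bound, and $\log d-1$ negatives can be necessary. If the negative log-density has condition number at most $5/2$, two negatives suffice in every dimension. The results are information-theoretic: the samplers use the law of the current model, and we make no claim about their running time.

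## 1 Introduction

Contrastive losses replace a softmax over all data by a softmax over one positive and a few negatives (van den Oord et al., 2018). Robinson et al. (2021) asked how those negatives should be drawn. They proposed tilting the data distribution exponentially toward the anchor, and showed empirically that these hard negatives improve representations and speed up training. Their analysis describes optimal embeddings with infinitely many negatives. It leaves open which sampler is best with finitely many, and what the best sampler can achieve.

Statistical efficiency makes these questions precise. The full softmax is the likelihood, and a contrastive loss retains some share of its information. With $N$ independent negatives drawn from the law of the positive itself, the share is $N/(N+1)$. For independent negatives, full efficiency is known in the limit $N\to\infty$ (Ma & Collins, 2018).

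We optimize over all samplers, including those that choose the negatives jointly after seeing the positive. The problem turns out to be geometric. A sampler amounts to writing the law of the positive as an average of measures with $N+1$ atoms, and the information lost is the covariance of their barycenters. Carathéodory's theorem removes this loss with $d+1$ atoms. Our main theorem reduces that number exponentially for log-concave laws: *every log-concave law on $\mathbb R^d$ is an average of probability measures that have $O(\log^5 d)$ atoms and all share its mean.*

**Contributions.** In the model of Section 2:

1. We show that exponentially tilted negatives are optimal among independent samplers, up to a factor that tends to one for log-concave embeddings as $d\to\infty$. For such embeddings and fixed $N$, no rule that mines a batch of size $e^{o(\sqrt d)}$ does asymptotically better.
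2. We find the exact worst-case efficiency of the best sampler, for every $N$ and $d$.
3. We construct samplers that lose no information. They use $O(\log^5 d)$ negatives for log-concave embeddings, and a dimension-free number for well-conditioned ones. We also prove a lower bound of $\log d-1$ for the log-concave class.

### 1.1 Related Work

**Theory of Negative Sampling.** Ma & Collins (2018) prove consistency and asymptotic normality of InfoNCE with independent negatives. Chehab et al. (2022) optimize the noise distribution of binary noise-contrastive estimation in limiting regimes. Zhang & Stratos (2021) relate hard negatives to gradient bias. Jiang et al. (2023) study the geometry of optimal embeddings under hard negatives, while Li et al. (2026) and Whiteley (2026) study generalization. To our knowledge, earlier work does not optimize efficiency over all samplers.

**Negatives that Depend on the Positive.** Semi-hard mining (Schroff et al., 2015) and conditional noise-contrastive estimation (Ceylan & Gutmann, 2018) both look at the positive. The likelihood correction for such samplers goes back to McFadden (1978). In epidemiology, the factor $N/(N+1)$ is classical (Ury, 1975), and counter-matching improves on it by choosing controls whose exposure differs from that of the case (Langholz & Borgan, 1995). Counter-matching is the closest precursor of our samplers.

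**Balancing and Convex Geometry.** Decompositions into $d+1$ atoms with a prescribed mean are classical (Winkler, 1988) and underlie balanced survey sampling (Deville & Tillé, 2004). Copies of one law with a constant sum are studied under the name complete mixability, mostly on the line (Wang & Wang, 2011). Our main proof uses stochastic localization (Eldan, 2013) and the isoperimetric bound of Klartag (2023). It borrows Maurey's device of writing a stochastic integral as the midpoint of two Gaussians. Comparing log-concave and Gaussian vectors through the covariance process is an idea of Eldan & Lehec (2014) and Bizeul & Klartag (2025).

## 2 Contrastive Learning Setup

Let $p$ be the data distribution on a standard Borel space $\mathcal X$. Let $f:\mathcal X\to\mathbb R^d$ be a fixed encoder whose law under $p$ is not confined to a hyperplane. Fix an anchor with unknown embedding $\theta$. Its positives follow the softmax model
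$$p_\theta(dx)\propto e^{\theta^\top f(x)}\,p(dx),$$
where $\theta$ lies in the interior $\Theta$ of the set on which this can be normalized. Write $m_\theta$ and $I_\theta$ for the mean and covariance of $f$ under $p_\theta$. Then $I_\theta$ is the Fisher information, and maximum likelihood has asymptotic covariance $I_\theta^{-1}$.

A *sampler* is any Markov kernel that takes a positive $x^+$ and returns $N\ge1$ negatives. Shuffle these $N+1$ points uniformly into a list $L=(x_0,\dots,x_N)$. Let $\iota$ be the position of the positive, and put $w_i=\mathbb P_\theta(\iota=i\mid L)$. Changing the parameter to $\vartheta$, with the kernel fixed, multiplies the joint law by a constant times $e^{(\vartheta-\theta)^\top f(x_\iota)}$. The negative log-likelihood of $\iota$ given $L$ is therefore
$$\ell(\vartheta)=-\log\frac{e^{\vartheta^\top f(x_\iota)+c_\iota}}{\sum_{i=0}^N e^{\vartheta^\top f(x_i)+c_i}},\qquad c_i=\log w_i-\theta^\top f(x_i).\tag{1}$$
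Up to a common shift, the offsets $c_i$ depend only on $p$, the sampler and the list. For independent negatives from $p$ they vanish, and (1) is plain InfoNCE. For independent negatives from a law $q$ equivalent to $p$, they are the usual correction $-\log\frac{dq}{dp}(x_i)$.

The tilted distribution of Robinson et al. (2021), for an anchor embedded at $\theta'$, is $q_\beta=p_{\beta\theta'}$. InfoNCE without offsets, with negatives from $q_\beta$, is (1) evaluated at $\vartheta=(1+\beta)\theta'$. In this parametrization $q_\beta=p_{\beta\vartheta/(1+\beta)}$, which moves from $p$ to $p_\vartheta$ as the hardness $\beta$ grows.

Define the whitened score, the barycenter of the list, and the *information loss* by
$$S(x)=I_\theta^{-1/2}(f(x)-m_\theta),\qquad b=\sum_{i=0}^Nw_iS(x_i)=\mathbb E[S(x^+)\mid L],\qquad \Delta=\mathbb E\,bb^\top.$$
Differentiating (1) gives $-\nabla\ell(\theta)=I_\theta^{1/2}(S(x^+)-b)$. The covariance of this gradient and the expected Hessian both equal
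$$I_\theta^{1/2}(\mathrm{Id}-\Delta)I_\theta^{1/2}.$$
This is the information that InfoNCE retains. When it is invertible, its inverse is the asymptotic covariance of the empirical minimizer of (1).

We write $\bar\Delta=\operatorname{tr}\Delta/d$ for the share lost, and call a sampler *lossless at $\theta$* if $\Delta=0$. Samplers may be designed for a given $\theta$; Section 5.2 removes the need to know it. Throughout, $\mu$ is the law of $S(x^+)$, which has mean zero and identity covariance. The letter $C$ denotes absolute constants.

## 3 Lossless Negative Sampling

The formula for $\Delta$ suggests two principles.

**Principle 1.** *Negatives should be plausible positives.*

If the list reveals which point is the positive, then $b=S(x^+)$ and all information is lost. This is the reason to use hard negatives.

**Principle 2.** *Negatives should counterbalance the positive, so that the weighted list has the mean of the model.*

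When $b=0$, the gradient of (1) equals the full softmax gradient on almost every example.

To build samplers that satisfy both principles, we generate the list first and the positive second. An *$N$-decomposition* of $\mu$ is a random probability measure $\pi=\sum_{i=0}^Nw_i\delta_{s_i}$ with $\mathbb E\pi=\mu$. Zero weights are allowed. Let $b_\pi=\sum_iw_is_i$.

**Lemma 3.** *Every sampler yields an $N$-decomposition with $\mathbb E\,b_\pi b_\pi^\top=\Delta$. Every $N$-decomposition yields a sampler with $\Delta\preceq\mathbb E\,b_\pi b_\pi^\top$.*

*Proof.* See Appendix A.1. ∎

## 4 Analysis of Negative Sampling

### 4.1 Hard Negatives Are Nearly Optimal Among Independent Samplers

Let $\eta=(\mathbb E\|S(x^+)\|)^2/d$, which lies in $(0,1]$.

**Theorem 4.** *Suppose that the negatives are jointly independent of the positive. Then $\bar\Delta\ge\eta/(N^2+1)$. If they are also independent of each other, then $\bar\Delta\ge\eta/(N+1)$. Independent negatives from $p_\theta$ give $\Delta=\mathrm{Id}/(N+1)$.*

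*Proof.* See Appendix A.2. ∎

We call the model *log-concave* if $f$ has a log-concave density on $\mathbb R^d$ under $p$. Then $\mu$ is log-concave for every $\theta$. Let $\psi_d$ be the smallest number such that $\operatorname{Var}g\le\psi_d^2\,\mathbb E\|\nabla g\|^2$ for all locally Lipschitz $g$ and all log-concave laws on $\mathbb R^d$ with identity covariance. Linear functions show $\psi_d\ge1$, and Klartag (2023) proved
$$\psi_d^2\le C\log d\qquad(d\ge2).\tag{2}$$
Taking $g=\|\cdot\|$ gives $\eta\ge1-C(\log d)/d$ for log-concave models. In high dimension, exponential tilting is thus essentially the best choice of a single negative distribution for these models.

### 4.2 The Optimal Sampler for Worst-Case Embeddings

**Theorem 5.** *Let $1\le N\le d$. For every model and every $\theta\in\Theta$ there is a sampler with*
$$\Delta\preceq\frac{d-N}{(N+1)d}\,\mathrm{Id}.$$
*If $f(x^+)$ is uniform on the vertices of a simplex, then every sampler has $\bar\Delta\ge\frac{d-N}{(N+1)d}$.*

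*Proof.* See Appendix A.3. ∎

**Interpretation:** Without assumptions on the embeddings, exactly $d$ negatives are needed to guarantee that nothing is lost. With fewer, the best guarantee exceeds $N/(N+1)$ by the factor $1+1/d$, and it holds in all directions at once. The same constant appears in Henk's (1992) extension of Jung's theorem on circumradii.

### 4.3 Few Negatives Are Lossless for Log-Concave Embeddings

Does the number of negatives have to grow like $d$ for continuous embeddings? For well-conditioned densities it need not grow at all.

**Theorem 6.** *Suppose that $f$ has density $e^{-V}$ under $p$, where $V\in C^2(\mathbb R^d)$ and $\alpha\,\mathrm{Id}\preceq\nabla^2V\preceq\kappa\alpha\,\mathrm{Id}$ for some $\alpha>0$. If $N\ge2$ and $\kappa\le N+1-1/N$, then a lossless sampler exists at every $\theta$. For every $\kappa>1$ there is such a model, with $d=2$, for which one negative is not enough.*

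*Proof.* See Appendix A.4. ∎

Our main result assumes no smoothness, conditioning or symmetry.

**Theorem 7.** *Let $d\ge2$.*

*(a) For every log-concave model and every $\theta\in\Theta$, a lossless sampler exists whenever $N\ge C\psi_d^4\log^3d$. By (2), $O(\log^5d)$ negatives suffice.*

*(b) There is a log-concave model in which every lossless sampler has $N\ge\log d-1$.*

*Proof.* See Appendix A.5. ∎

**Interpretation:** Polylogarithmically many coordinated negatives achieve what no finite number of independent ones can. The construction works in rounds. Up to a small error, a log-concave vector has a Gaussian component whose value we may choose. A group of negatives uses these components to cancel the current imbalance of the list. The components add linearly while the remaining noise adds in quadrature, so the imbalance halves in each round. A small translation then removes the residual, except on a rare event. Finally, the points involved in that event are fed into fresh lists. This gives exact balance without making any list longer.

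## 5 A Closer Look at Lossless Sampling

### 5.1 Can Mining a Batch Do as Well?

In practice negatives are often selected from a batch. The next result allows any batch distribution and any selection rule, including rules that inspect the positive.

**Theorem 8.** *Consider a log-concave model. Suppose that the negatives are selected from a batch of $M\ge2$ points that is independent of the positive. Then*
$$\sqrt{\bar\Delta}\ \ge\ \sqrt{\frac{\eta}{N+1}}-\frac{CN\log M}{\sqrt d}.$$
*In particular, $\bar\Delta\ge(1-o(1))/(N+1)$ when $N^3\log^2M=o(d)$.*

*Proof.* See Appendix B.1. ∎

In this regime no mining rule improves asymptotically on independent negatives from $p_\theta$. The gains of Section 4.3 require generated negatives or an enormous pool.

### 5.2 Must the Sampler Know the True Embedding?

A rough estimate is enough.

**Proposition 9.** *Fix a model that has a lossless sampler with $N$ negatives at every point of $\Theta$. Given $n$ independent positives, use $o(n)$ of them to compute a consistent estimate $\tilde\theta\in\Theta\cap\mathbb Q^d$. Draw negatives for the others using the sampler that is lossless at $\tilde\theta$. With probability tending to one, the sum of their losses (1) has a minimizer $\hat\theta$, and*
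$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,I_\theta^{-1}).$$

*Proof.* See Appendix B.2. ∎

### 5.3 Which Encoders Are Covered?

If $\theta$ is the output of a network applied to the anchor, the chain rule shows that a lossless sampler reproduces the full softmax gradient for all of its weights. So $d$ is the embedding dimension, whatever the size of that network. We do not treat the joint training of $f$.

Theorems 4 and 5 apply to embeddings on a hypersphere. Theorems 6–8 require a density on $\mathbb R^d$ and do not. For embeddings that are uniform on the sphere, three negatives are lossless by a direct argument. Apply Theorem 5 in dimension one to the coordinate along $\theta$. Then split each of the two resulting points evenly between itself and its reflection through the axis of $\theta$.

## 6 Conclusion

We identified negative samplers with decompositions of a measure into few atoms. This gives the exact worst-case efficiency of InfoNCE in the softmax model. For log-concave embeddings, it shows that hard negatives are nearly optimal among independent samplers in high dimension, and that polylogarithmically many dependent negatives match maximum likelihood exactly. We have not closed the gap between $\log d$ and $\log^5d$, and we do not give efficient implementations.

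## A Analysis of Negative Sampling

We write $S^+=S(x^+)$. A law is *isotropic* if it has mean zero and identity covariance.

### A.1 Samplers Are Decompositions

*Proof of Lemma 3.* Given a sampler, take $\pi=\sum_iw_i\delta_{S(x_i)}$. This is the conditional law of $S^+$ given $L$, so $\mathbb E\pi=\mu$ and $b_\pi=b$.

Conversely, given $\pi$, draw each $x_i$ from $p_\theta$ conditioned on $S=s_i$. Draw an index $J$ with probabilities $w_i$. Since $\mathbb E\pi=\mu$, the point $x^+=x_J$ has law $p_\theta$. Define the sampler as the conditional law of the other $N$ points given $x^+$.

Given $\pi$ and the $x_i$, the shuffled list $L$ is a uniform ordering of these points and is independent of $J$. Hence $\mathbb E[S^+\mid L]=\mathbb E[b_\pi\mid L]$, and Jensen's inequality gives the claim. ∎

### A.2 Independent Samplers

*Proof of Theorem 4.* Let $\Phi=\sum_{i=0}^NS(x_i)/\|S(x_i)\|$, with $0/0=0$. This is a function of $L$. Since $S^+$ is centered and independent of the negatives,
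$$\mathbb E\|S^+\|=\mathbb E\langle S^+,\Phi-\mathbb E\Phi\rangle=\mathbb E\langle b,\Phi-\mathbb E\Phi\rangle\le(\operatorname{tr}\Delta)^{1/2}\big(\mathbb E\|\Phi-\mathbb E\Phi\|^2\big)^{1/2}.$$
The positive contributes at most $1$ to the last variance. The negatives contribute at most $N^2$, and at most $N$ if they are independent. This proves both lower bounds.

If the negatives are independent draws from $p_\theta$, all weights equal $1/(N+1)$. Then $b$ is the average of $N+1$ independent isotropic vectors. ∎

### A.3 Worst-Case Embeddings

*Proof of Theorem 5.* For the lower bound, the whitened vertices satisfy $\|s_j\|^2=d$ and $\langle s_j,s_l\rangle=-1$ for $j\ne l$. We have $b=\sum_jW_js_j$ for a probability vector $W$ with at most $N+1$ nonzero entries. Hence
$$\|b\|^2=(d+1)\sum_jW_j^2-1\ge\frac{d-N}{N+1}.$$

For the upper bound, first let $\mu$ be centered and finitely supported, with covariance $\Sigma\preceq\mathrm{Id}$. The centered probability measures on its support form a polytope whose vertices have at most $d+1$ atoms. So $\mu$ is a mixture of these vertices, and their average covariance is $\Sigma$.

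For $k=d+1,d,\dots,N+2$ in turn, apply Lemma 10 below to each component with $k$ atoms. The result is an $N$-decomposition with
$$\mathbb E\operatorname{Cov}(\pi)\succeq\prod_{j=N+1}^d\Big(1-\frac1{j^2}\Big)\Sigma=\frac{N(d+1)}{(N+1)d}\,\Sigma.$$
Since $\mathbb E\,b_\pi b_\pi^\top=\Sigma-\mathbb E\operatorname{Cov}(\pi)$, the required bound holds.

For general $\mu$, approximate $S^+$ in $L^2$ by its conditional expectations on finite partitions. Let $\pi_j$ be the corresponding decompositions. They satisfy $\mathbb E\int\|s\|^2d\pi_j\le d$, so their laws are tight on the 1-Wasserstein space. On that space the barycenter is continuous, and the measures with at most $N+1$ atoms form a closed set. A subsequential limit is therefore an $N$-decomposition of $\mu$. It satisfies the same bound by Fatou's lemma, and Lemma 3 finishes the proof. ∎

**Lemma 10.** *Let $\pi$ be a probability measure on $\mathbb R^d$ with $k\ge3$ atoms, and let $c=1-(k-1)^{-2}$. Then $\pi$ is a finite mixture of probability measures $\pi'$ with at most $k-1$ atoms such that $\mathbb E\operatorname{Cov}(\pi')\succeq c\operatorname{Cov}(\pi)$.*

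*Proof.* Let $\pi$ have atoms $s_1,\dots,s_k$ and weight vector $\bar w$. Write $\operatorname{Cov}_w$ for the covariance under weights $w$. Let $F$ be the set of probability vectors with a zero entry.

Suppose the claim fails. Then the compact convex hull of $\{(w,\operatorname{Cov}_w):w\in F\}$ misses the closed convex set $\{(\bar w,\Sigma):\Sigma\succeq c\operatorname{Cov}_{\bar w}\}$. Strict separation gives a symmetric matrix $A$ and a vector $r$, which absorbs the constant term, such that
$$\operatorname{tr}(A\operatorname{Cov}_w)<r^\top w\quad(w\in F),\qquad\operatorname{tr}(A\Sigma)>r^\top\bar w\quad(\Sigma\succeq c\operatorname{Cov}_{\bar w}).\tag{3}$$
The second condition forces $A\succeq0$. The first, applied to point masses, gives $r_i>0$.

Put $v_i=A^{1/2}s_i-z$, where $z$ minimizes $R=\max_i\|v_i\|^2/r_i$. For every $w$,
$$\operatorname{tr}(A\operatorname{Cov}_w)=\sum_iw_i\|v_i\|^2-\Big\|\sum_iw_iv_i\Big\|^2\le R\,r^\top w.$$
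With (3), this gives $cR>1$.

Call $i$ active if $\|v_i\|^2=Rr_i$. The origin lies in the convex hull of the active $v_i$, since otherwise a small move of $z$ would shorten all of them. So some probability vector $\lambda$ supported on the active indices satisfies $\sum_i\lambda_iv_i/\|v_i\|=0$. Relabel so that $\lambda_k\le1/k$.

Set $w_i=\lambda_i/(Z\|v_i\|)$ for active $i<k$ and $w_i=0$ otherwise, where $Z$ normalizes. Then $w\in F$, and
$$\Big\|\sum_iw_iv_i\Big\|^2=\frac{\lambda_k^2}{Z^2},\qquad\sum_iw_i\|v_i\|^2\ge\Big(\sum_iw_i\|v_i\|\Big)^2=\frac{(1-\lambda_k)^2}{Z^2}.$$
Since $\lambda_k/(1-\lambda_k)\le1/(k-1)$, we obtain
$$\operatorname{tr}(A\operatorname{Cov}_w)\ge c\sum_iw_i\|v_i\|^2=cR\,r^\top w>r^\top w.$$
This contradicts (3). ∎

### A.4 Well-Conditioned Embeddings

We use Caffarelli's contraction theorem (Caffarelli, 2000; see Chewi & Pooladian, 2023, for this form). If $\nabla^2U\preceq a\,\mathrm{Id}$ and $\nabla^2U'\succeq a'\,\mathrm{Id}\succ0$, then the Brenier map from the density $e^{-U}$ to the density $e^{-U'}$ is $\sqrt{a/a'}$-Lipschitz.

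*Proof of Theorem 6.* Let $\nu$ be the law of $f(x^+)-m_\theta$, and let $k=N+1$. By Lemma 3 it suffices to couple $k$ vectors with law $\nu$ so that their sum is zero.

Tilting and translating preserve the bounds on $\nabla^2V$. Let $T$ be the Brenier map from the standard Gaussian to $\nu$. Apply the contraction theorem to $T$ and to its inverse. It shows that $\nabla T$ is almost everywhere symmetric, with spectrum in $[(\kappa\alpha)^{-1/2},\alpha^{-1/2}]$. The same holds for
$$\Gamma(s,z)=\mathbb E\,\nabla T(z+\sqrt{1-s}\,G),\qquad 0\le s<1,$$
where $G$ is standard Gaussian. Since $\nu$ is centered, Itô's formula gives $T(B_1)=\int_0^1\Gamma(s,B_s)\,dB_s$ for any Brownian motion $B$.

For a state $(z_1,\dots,z_k)$, put $\Gamma_i=\Gamma(s,z_i)$ and
$$\Sigma_i=\frac k{k-2}\Big(\Gamma_i^2-\frac1{k(k-1)}\sum_j\Gamma_j^2\Big).$$
The assumption on $\kappa$ reads $k(k-1)-1\ge(k-1)\kappa$, which implies $\Sigma_i\succeq0$. With independent Brownian motions $W^i$, consider the system
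$$dB^i=\Gamma_i^{-1}\Big(\Sigma_i^{1/2}dW^i-\frac1k\sum_j\Sigma_j^{1/2}dW^j\Big),\qquad B^i_0=0,$$
where the coefficients are evaluated at $(B^1_s,\dots,B^k_s)$. They are bounded and continuous in the state, so a weak solution exists (Stroock & Varadhan, 1979, Chapter 6).

The expression in parentheses has covariance rate $(1-\frac2k)\Sigma_i+k^{-2}\sum_j\Sigma_j=\Gamma_i^2$. By Lévy's characterization each $B^i$ is a Brownian motion, so each $T(B_1^i)$ has law $\nu$. Moreover $\sum_i\Gamma_i\,dB^i=0$, and hence $\sum_iT(B^i_1)=0$.

For the last claim, use polar coordinates in the plane. Take $\theta=0$ and
$$V=r^2/2+\varepsilon\chi(r)\cos3\varphi+\text{const},$$
where $\chi\ge0$ is a nonzero smooth bump supported in $(1,2)$. For small $\varepsilon>0$ the Hessian condition holds, and threefold symmetry centers the law. The function $h=r\cos3\varphi$ is odd and positively homogeneous, so it has mean zero under every centered two-point law. Under $e^{-V}$ its mean is negative. By Lemma 3, one negative cannot be lossless. ∎

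### A.5 Log-Concave Embeddings

The proof of Theorem 7 rests on the following lemma, which we prove afterwards.

**Lemma 11.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^d$, with $d\ge2$. There are $k\le C\psi_d^4\log^3d$ and numbers $\omega_1,\dots,\omega_k>0$ with the following property. Every centered random unit vector $Z$ can be coupled with vectors $X_1,\dots,X_k$, each of law $\mu$, so that the event $E=\{Z+\sum_i\omega_iX_i\ne0\}$ satisfies*
$$\mathbb E\Big[\Big(1+\sum_i\omega_i\|X_i\|\Big)\mathbf 1_E\Big]\le\frac12.$$

*Proof of Theorem 7.* (a) Call a finite measure *balanced* if it equals $\mathbb E\sum_{i=0}^kW_i\delta_{X_i}$, for random points $X_i$ and random weights $W_i\ge0$ with $\sum_iW_iX_i=0$ almost surely. Positive multiples of balanced measures are balanced. So are countable sums of finite total mass: select the $j$th summand with probability $2^{-j}$ and multiply its weights by $2^j$.

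It suffices to show that $\mu$ is balanced. In that case $\sum_iW_i$ has mean one. Using it as a density on the probability space and normalizing the weights gives a $k$-decomposition with $b_\pi=0$. Zero weights extend this to every $N\ge k$, and Lemma 3 applies.

For a finite measure $\nu$ on $\mathbb R^d\setminus\{0\}$, write $[\nu]=\int\|s\|\,d\nu$. Suppose that $0<[\nu]<\infty$ and $\int s\,d\nu=0$. Draw $X_0$ from $\|s\|\,\nu(ds)/[\nu]$. Then $Z=X_0/\|X_0\|$ is centered. Apply Lemma 11, put $\Omega=\sum_i\omega_i$, and define
$$\Pi=[\nu]\Big(\frac{\delta_{X_0}}{\|X_0\|}+\sum_{i=1}^k\omega_i\delta_{X_i}\Big).$$
Taking expectations,
$$\nu+\Omega[\nu]\,\mu=\mathbb E[\Pi\mathbf 1_{E^c}]+\nu',\qquad\text{where }\nu'=\mathbb E[\Pi\mathbf 1_E].\tag{4}$$
The first measure on the right is balanced. Both it and the left side are centered, so $\nu'$ is centered. Also $\nu'$ has no atom at zero, and Lemma 11 gives $[\nu']\le[\nu]/2$.

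Iterate from $\nu_0=\mu$ with $\nu_{j+1}=\nu_j'$, where $0'=0$. Summing (4) gives balanced measures $\gamma_j$ with
$$\Big(1+\Omega\sum_{j<J}[\nu_j]\Big)\mu=\sum_{j<J}\gamma_j+\nu_J.$$
The coefficient on the left increases to a finite limit $c$, so $\nu_J\le c\mu$. For every $\rho>0$, the mass of $\nu_J$ is at most $c\,\mu(\|s\|\le\rho)+[\nu_J]/\rho$. Letting $J\to\infty$ and then $\rho\to0$ shows that this mass tends to zero. Hence $c\mu=\sum_j\gamma_j$, and $\mu$ is balanced.

(b) Let the coordinates of $f$ be independent exponential variables under $p$. For every $\theta\in\Theta$, the coordinates of $Y=S^++\mathbf 1$ are independent standard exponentials. A lossless sampler decomposes the law of $Y$ into measures $\sum_{i=0}^Nw_i\delta_{y_i}$ with $\sum_iw_iy_i=\mathbf 1$. All atoms of positive weight have nonnegative coordinates, so $w_i\|y_i\|_\infty\le1$. Summing over $i$ and taking expectations,
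$$N+1\ge\mathbb E\|Y\|_\infty=\sum_{j=1}^d\frac1j\ge\log d.\qquad∎$$

Lemma 11 needs two facts. The first provides a Gaussian component that we can control.

**Lemma 12.** *Let $\mu$ be isotropic and log-concave, let $0<\delta<1$, and put*
$$t=\frac1{512\,\psi_d^2\log(4d/\delta)},\qquad a_0=\frac{\sqrt t}2,\qquad a_1=\sqrt{4t+1/t}.$$
*There is a triple $(G,H,H')$ such that $(G,H)$ and $(G,H')$ are each standard Gaussian in $\mathbb R^{2d}$, and the law of*
$$X'=a_0G+a_1\frac{H+H'}2$$
*is within $\delta$ of $\mu$ in total variation.*

*Proof.* At a cost of $\delta/2$ we may assume that $\mu$ has compact support. Indeed, we can condition on a large ball and restore isotropy by an affine map close to the identity.

We use the following standard properties of stochastic localization (Eldan, 2013; see Klartag & Lehec, 2022). There are a Brownian motion $B$ and adapted log-concave measures $\mu_s$, with $\mu_0=\mu$, whose means $\xi_s$ and covariances $A_s$ satisfy
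$$d\xi_s=A_s\,dB_s,\qquad\xi_\infty\sim\mu,\qquad A_s\preceq\mathrm{Id}/s,\qquad dA_s=\sum_{j=1}^dT_{e_j}\,dB^j_s-A_s^2\,ds.$$
Here $T_u=\mathbb E[\langle u,Y\rangle YY^\top]$, where $Y$ is a centered sample from $\mu_s$.

*Controlling the covariance.* The Poincaré constant of $\mu_s$ is at most $\psi_d^2\|A_s\|$. For a unit vector $u$, the Cauchy–Schwarz and Poincaré inequalities give
$$\|T_u\|_{\rm HS}^2=\operatorname{Cov}(\langle u,Y\rangle,Y^\top T_uY)\le2\psi_d\|A_s\|^{3/2}\|T_u\|_{\rm HS}.$$
Also $u^\top(\sum_jT_{e_j}^2)u=\|T_u\|_{\rm HS}^2$. Let $\tau$ be the first time that $\|A_s-\mathrm{Id}\|=1/2$. Before time $\tau$ we therefore have $\sum_jT_{e_j}^2\preceq16\psi_d^2\,\mathrm{Id}$.

Let $K_s$ be the martingale part of $A_{s\wedge\tau}-\mathrm{Id}$. The second derivative of $\operatorname{tr}\exp$ at $K$ in a symmetric direction $T$ is at most $\operatorname{tr}(e^KT^2)$. By Itô's formula, $e^{-8\lambda^2\psi_d^2s}\operatorname{tr}e^{\pm\lambda K_s}$ is a supermartingale. The maximal inequality with $\lambda=1/(64\psi_d^2t)$ gives
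$$\mathbb P\Big(\sup_{s\le t}\|K_s\|\ge\tfrac14\Big)\le2d\,e^{-1/(512\psi_d^2t)}=\delta/2.$$
The drift up to time $t\wedge\tau$ has norm at most $9t/4<1/4$. Hence $\mathbb P(\tau\le t)\le\delta/2$.

Put $\tilde A_s=A_{s\wedge\tau}$ for $s\le t$ and $\tilde A_s=A_s$ for $s>t$. Then $X'=\int_0^\infty\tilde A_s\,dB_s$ equals $\xi_\infty$ on the event $\{\tau>t\}$.

*Extracting the Gaussians.* Let $P_s=(2\tilde A_s)^{-1}$ for $s\le t$ and $P_s=0$ afterwards. Then $0\preceq P_s\preceq\mathrm{Id}$, and we set $Q_s=(\mathrm{Id}-P_s^2)^{1/2}$. Take further independent Brownian motions $B',B''$, and define
$$dW=P\,dB+Q\,dB',\qquad dW'=Q\,dB-P\,dB'.$$
This transformation is orthogonal. So $(W,W')$ is a Brownian motion in $\mathbb R^{2d}$, and $dB=P\,dW+Q\,dW'$. Consequently
$$X'=\tfrac12W_t+\int_0^\infty\Gamma_s\,dW'_s,\qquad\Gamma_s=\tilde A_sQ_s.$$
The matrix $\Gamma_s$ is symmetric. Its norm is at most $h(s)$, where $h(s)=2$ for $s\le t$ and $h(s)=1/s$ afterwards. Note that $\int_0^\infty h^2=a_1^2$. Define
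$$dV^\pm=h^{-1}\big(\Gamma\,dW'\pm(h^2\,\mathrm{Id}-\Gamma^2)^{1/2}dB''\big).$$
By Lévy's characterization, $(W,V^+)$ and $(W,V^-)$ are each Brownian motions in $\mathbb R^{2d}$. Take $G=W_t/\sqrt t$, $H=a_1^{-1}\int h\,dV^+$ and $H'=a_1^{-1}\int h\,dV^-$. ∎

The second fact says that small translations barely change a log-concave law.

**Lemma 13.** *If $X$ is isotropic and log-concave, then $d_{\rm TV}(X+v,X)\le96\,d\,\|v\|$ for all $v\in\mathbb R^d$.*

*Proof.* Let $g$ be the density of $X$. Integrating $g(\frac{x+y}2)\ge\sqrt{g(x)g(y)}$ over $x$ gives $\int\sqrt g\le2^d\|g\|_\infty^{-1/2}$. So the complement of the convex set $U=\{g\ge e^{-10d}\|g\|_\infty\}$ has probability at most $(2e^{-5})^d<0.02$.

Each one-dimensional marginal of $X$ has density at most $1$ and mass at least $1/e$ on either side of zero (Lovász & Vempala, 2007). Every half-space whose closure meets the ball $\|z\|\le1/4$ thus has probability at least $1/e-1/4>0.1$. By separation, $U$ contains this ball.

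For $z$ in the ball and $0\le\lambda\le1/2$, log-concavity gives $g((1-\lambda)x+\lambda z)\ge e^{-10d\lambda}g(x)$. Hence $(1-\lambda)X+\lambda z$ has density at most $e^{12d\lambda}g$, and is within $12d\lambda$ of $X$ in total variation. Comparing $z$ with $0$ and rescaling,
$$d_{\rm TV}\Big(X+\frac{\lambda}{1-\lambda}z,\ X\Big)\le24d\lambda.$$
If $0<\|v\|\le1/4$, take $z=v/(4\|v\|)$ and $\lambda/(1-\lambda)=4\|v\|$. For other $v$ the claim is trivial. ∎

*Proof of Lemma 11.* Let $D=C_0d$ for a large absolute constant $C_0$, and set
$$\sigma_0=D^4,\qquad\delta=D^{-10},\qquad\varepsilon=D^{-12},\qquad r=\lceil30\log_2D\rceil.$$
Apply Lemma 12 with this $\delta$, and let $\mu'$ be the law of $X'$. Put $m=\lceil2a_1^2/a_0^2\rceil$ and $k=2mr$. Then $k\le C\psi_d^4\log^3D$, which has the required order. By (2), for large $C_0$ we also have $k\le D$ and $1/a_0\le D^{1/2}$.

*Step 1: write $Z$ as a midpoint of Gaussians.* Let $G_0$ be a standard Gaussian independent of $Z$, and put $\lambda=2/\sigma_0$. Let $Z'$ be an independent copy of $Z$. Since $Z$ is centered, the $\chi^2$-divergence of $-G_0+\lambda Z$ from the standard Gaussian is
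$$\mathbb E\,e^{\lambda^2\langle Z,Z'\rangle}-1\le\lambda^4.$$
By maximal coupling there is a standard Gaussian $G_0'$ such that
$$Z=\sigma_0\frac{G_0+G_0'}2\tag{5}$$
outside an event of probability at most $\lambda^2/2=2D^{-8}$.

*Step 2: halve the imbalance $r$ times.* Suppose that we have constructed $\sigma_j$ and two standard Gaussians $G_j,G_j'$, which may be dependent. Conditionally on everything so far, draw $2m$ independent pairs $(H_i,H_i')$. The first $m$ follow the law of $(H,H')$ given $G=-G_j$. The others follow its law given $G=-G_j'$. The formula of Lemma 12 then produces $2m$ vectors $X_i'$, each with law $\mu'$. Give each the weight $\sigma_j/(2ma_0)$, and set
$$G_{j+1}=\frac{\sum_iH_i}{\sqrt{2m}},\qquad G_{j+1}'=\frac{\sum_iH_i'}{\sqrt{2m}},\qquad\sigma_{j+1}=\frac{a_1\sigma_j}{a_0\sqrt{2m}}\le\frac{\sigma_j}2.$$
Since $H$ is independent of $G$, the $H_i$ are conditionally independent standard Gaussians. So $G_{j+1}$ is standard Gaussian, and likewise $G'_{j+1}$. The weighted sum of this round's vectors is
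$$-\sigma_j\frac{G_j+G_j'}2+\sigma_{j+1}\frac{G_{j+1}+G_{j+1}'}2.$$

After $r$ rounds we have $k$ vectors $X_i'$ with deterministic weights $\omega_i$. The weights do not depend on the law of $Z$, and their sum is at most $2\sigma_0/a_0\le2D^{9/2}$. Telescoping gives
$$\sigma_0\frac{G_0+G_0'}2+\sum_{i=1}^k\omega_iX_i'=R,\qquad\mathbb E\|R\|\le\sigma_r\sqrt d\le D^{-25}.\tag{6}$$

*Step 3: remove the residual.* The first two vectors have equal weights $\omega_1=\omega_2\ge1$. With a fresh standard Gaussian $U$, replace them by
$$X_1'+\varepsilon U\qquad\text{and}\qquad X_2'-\varepsilon U-R/\omega_1.$$
The sum in (6) is now exactly zero.

By Lemma 13, the laws of $X_1'+\varepsilon U$ and $X_2'-\varepsilon U$ are within $\delta+96d^{3/2}\varepsilon\le2\delta$ of $\mu$. Conditionally on $(X_2',R)$, the term $R/\omega_1$ only shifts the Gaussian $\varepsilon U$. It therefore changes the second law by at most $\mathbb E\|R\|/\varepsilon\le\delta$.

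All $k$ vectors now have laws within $3\delta$ of $\mu$. By maximal coupling, replace each by a vector $X_i$ with law exactly $\mu$. Together with (5), this gives
$$\mathbb P(E)\le2D^{-8}+3k\delta\le3D^{-8}.$$
Log-concavity implies $\mathbb E\|X_i\|^4\le Cd^2$. By Hölder's inequality, the expectation in the lemma is at most
$$3D^{-8}+2D^{9/2}\cdot C\sqrt d\cdot(3D^{-8})^{3/4}=O(1/D),$$
with an implied constant independent of $C_0$. This is below $1/2$ for large $C_0$. ∎

## B Mining and Adaptation

### B.1 Mining a Batch

*Proof of Theorem 8.* Let $P$ be the orthogonal projection onto the span of the scores of the selected negatives. Put $\rho^2=\mathbb E\|PS^+\|^2$.

Given the batch, there are at most $M^N$ possibilities for $P$, each of rank at most $N$. Paouris's (2006) inequality states that an isotropic log-concave vector $Y$ in $\mathbb R^j$ satisfies $(\mathbb E\|Y\|^q)^{1/q}\le C(\sqrt j+q)$ for $q\ge2$. Apply it to each possible projection of $S^+$ and sum the $q$th moments. With $q=2+N\log M$,
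$$\rho\le CM^{N/q}(\sqrt N+q)=O(N\log M).$$

The vector $b-w_\iota S^+$ lies in the range of $P$. Hence
$$\langle S^+,b\rangle=w_\iota\|S^+-PS^+\|^2+\langle PS^+,b\rangle\ge w_\iota\|S^+\|^2-\|PS^+\|^2-\|PS^+\|\,\|b\|.$$
The left side has expectation $\operatorname{tr}\Delta$. Moreover,
$$\mathbb E\,w_\iota\|S^+\|^2=\mathbb E\sum_iw_i^2\|S(x_i)\|^2\ge\frac{\big(\mathbb E\sum_iw_i\|S(x_i)\|\big)^2}{N+1}=\frac{\eta d}{N+1}.$$
Therefore
$$\frac{\eta d}{N+1}\le\operatorname{tr}\Delta+\rho\sqrt{\operatorname{tr}\Delta}+\rho^2\le\big(\sqrt{\operatorname{tr}\Delta}+\rho\big)^2,$$
which is the stated inequality. The last claim follows because $\eta\to1$ as $d\to\infty$. ∎

### B.2 Estimating the Anchor Embedding

*Proof of Proposition 9.* The estimate $\tilde\theta$ is independent of the remaining positives. By conditioning on it and passing to subsequences, it suffices to treat a deterministic sequence $\theta_n\to\theta$.

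Let $w_i$ be the posterior weights at $\theta_n$, and put $z_i=f(x_i)-m_{\theta_n}$. Then $\sum_iw_iz_i=0$ almost surely under $\theta_n$, and also under the equivalent law for $\theta$. Up to a constant,
$$\ell(\theta_n+u)=-u^\top z_\iota+\Lambda(u),\qquad\Lambda(u)=\log\sum_iw_ie^{u^\top z_i}.$$
The sum inside the logarithm is at least $1$ by Jensen's inequality. So on a fixed ball $\|u\|\le\rho$, the first three derivatives of $\Lambda$ are bounded by a constant multiple of $Y=\sum_iw_ie^{2\rho\|z_i\|}$.

Jensen's inequality also gives $\mathbb E_{\theta_n}Y^8\le\mathbb E_{\theta_n}e^{16\rho\|z_\iota\|}$. Since $\theta$ is interior, this stays bounded for small $\rho$. The likelihood ratio $\frac{dp_\theta}{dp_{\theta_n}}(x^+)$ tends to $1$ in $L^2(p_{\theta_n})$. Consequently $\mathbb E_\theta Y^4$ is bounded, and
$$\mathbb E_\theta\nabla^2\ell(\theta)=\mathbb E_{\theta_n}\nabla^2\Lambda(0)+o(1)=I_\theta+o(1).$$

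Because $\ell$ is a negative conditional log-likelihood, $\nabla\ell(\theta)$ has mean zero, and its covariance equals this expected Hessian. Its fourth moment is bounded. The central limit theorem for triangular arrays and Taylor's formula now give, for each fixed $h$,
$$\sum_j\big[\ell_j(\theta+h/\sqrt n)-\ell_j(\theta)\big]=-h^\top Z_n+\tfrac12h^\top I_\theta h+o_P(1),\qquad Z_n\Rightarrow\mathcal N(0,I_\theta).$$
The left side is convex in $h$. For convex functions, such an expansion implies that minimizers exist with probability tending to one and equal $I_\theta^{-1}Z_n+o_P(1)$ (Hjort & Pollard, 1993). ∎
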